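# Ultrametricity and magnetization for the perceptron model with an arbitrary prior

Claude

*Autonomous unpublished manuscript*

**Ultramétricité et magnétisation pour le modèle du perceptron avec une loi a priori arbitraire**

**Abstract:** We consider the perceptron model with $M\sim\alpha N$ Gaussian patterns, for any $\alpha>0$ and any prior on the sphere, without perturbing the Hamiltonian. For a step activation, hard constraints included, we show that every limit of the overlap array is a mixture of Ruelle cascades, provided that, with high probability, the partition function is positive and the overlap stays away from 1. This covers the solution set of the spherical perceptron at every margin strictly below the satisfiability threshold. For a bounded, nondecreasing, nonconstant activation, we prove ultrametricity with no further assumption. In both cases, on the cube and on the sphere, the magnetizations can be asymptotically independent only if the overlap concentrates.

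**Résumé:** Nous étudions le perceptron gaussien non perturbé, pour toute densité et toute loi a priori sur la sphère. Pour une activation à seuil, contraintes dures comprises, toute limite des recouvrements est un mélange de cascades de Ruelle, pourvu qu'avec grande probabilité la fonction de partition soit non nulle et le recouvrement reste éloigné de 1. Pour une activation bornée, croissante et non constante, nous démontrons l'ultramétricité sans autre hypothèse.

**Keywords:** spin glasses, perceptron model, ultrametricity, Ruelle cascades, cavity method.

## 1 Introduction

A perceptron stores a pattern when the scalar product of that pattern with its weight vector exceeds a margin $\kappa$. Storing $M$ random patterns thus amounts to intersecting the set of allowed weights with $M$ random half-spaces. The capacity problem asks when this intersection is empty. We are concerned here with its shape when it is not.

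The allowed weights will be described by an arbitrary probability measure $P_N$ on the sphere $\{\sigma\in\mathbb R^N;\ |\sigma|^2=N\}$, called the prior. The classical choices are the uniform measures on the sphere and on $\{-1,1\}^N$. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors of $\mathbb R^N$, and let $M/N\to\alpha\in(0,\infty)$. For an activation $u$, which does not depend on $N$, set $U=e^u$ and

$$S_k(\sigma)=N^{-1/2}g_k\cdot\sigma,\qquad Z_{N,M}=\int\prod_{k\le M}U(S_k(\sigma))\,P_N(d\sigma).$$

The Gibbs measure has density $Z_{N,M}^{-1}\prod_kU(S_k)$ with respect to $P_N$, and is taken to be $P_N$ when $Z_{N,M}=0$. We write $\langle\cdot\rangle$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$ from this measure, $\nu=\mathbf E\langle\cdot\rangle$, and $R_{l,l'}=N^{-1}\sigma^l\cdot\sigma^{l'}$.

On the cube and for small $\alpha$, Talagrand [20] showed that $R_{1,2}$ concentrates. Márquez-Carreras, Rovira and Tindel [13] deduced that the magnetizations $\langle\sigma_i\rangle$ are asymptotically independent and identified their law. They view this independence as a sign that the system is still regular. On the sphere, convexity gives a replica symmetric solution for $\kappa\ge0$ [18]. Outside such regimes, physicists predict a hierarchical organization of the Gibbs measure. The best known instance is the solution set of the spherical perceptron with $\kappa<0$, which is the basic mean-field model of jamming [8, 9].

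The rigorous route to such a hierarchy is Panchenko's theorem [15], according to which the Ghirlanda–Guerra identities [10] imply ultrametricity. These identities are usually produced by perturbing the Hamiltonian, which preserves the free energy but need not preserve the Gibbs measure. They are used in this way in the recent formulas for the free energy of the perceptron with bounded $u$ ([14], see also [6]), and in the upper bounds of [5] for general priors. For mixed even $p$-spin models, Aronow and Lopatto [4] have obtained the overlap structure without a genericity assumption. For hard constraints on the cube, the capacity at $\kappa=0$ has been determined [7, 12, 19]. None of these works describes the overlaps of the solution set of the negative spherical perceptron, or those of a perceptron with a general prior.

Let $\mathrm{RPC}(\zeta)$ be the law of the overlap array of the Ruelle cascade in which $R_{1,2}$ has law $\zeta$ (see Section 2). Our main result is the following.

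**Theorem 1.1** *Let $(P_N)$ be any sequence of priors, and assume:*

**(H1)** *$u=-\beta\mathbf 1_{(-\infty,\kappa)}$, with $\kappa\in\mathbb R$ and $\beta\in(0,\infty]$.*

**(H2)** *$\mathbf P(Z_{N,M}>0)\to1$, and $\nu(R_{1,2}>1-\delta)\to0$ for some $\delta\in(0,1)$.*

*Then every subsequential limit of the law of $(R_{l,l'})_{l,l'\ge1}$ under $\nu$ is a mixture $\int\mathrm{RPC}(\zeta)\,\Lambda(d\zeta)$. Moreover, $\Lambda$-almost every $\zeta$ is supported in $[q_0,1-\delta]$, where $q_0=\alpha\delta^2(1-e^{-\beta})^2e^{-\kappa^2}/(4\pi)$.*

For $\beta=\infty$, the Gibbs measure is the prior conditioned on the solution set. At positive temperature, ultrametricity requires neither (H2) nor a particular form of the activation.

**Theorem 1.2** *Let $(P_N)$ be any sequence of priors, and assume:*

**(H3)** *$u$ is bounded, nondecreasing and nonconstant.*

*Then $\nu\big(R_{1,2}\le\min(R_{1,3},R_{2,3})-\varepsilon\big)\to0$ for every $\varepsilon>0$.*

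These theorems give a converse to the result of [13], with no smallness condition on $\alpha$. It is in the spirit of the Pastur–Shcherbina theorem for the SK model [17].

**Corollary 1.3** *Assume (H1)–(H2), or (H3), and set $Q_N=N^{-1}\sum_{i\le N}\langle\sigma_i\rangle^2$.*

1. *If $\operatorname{Var}Q_N\to0$, then $\operatorname{Var}_\nu R_{1,2}\to0$. Under (H1)–(H2), we have $\operatorname{Var}Q_N\ge\frac13\operatorname{Var}_\nu R_{1,2}-o(1)$.*
2. *Let $P_N$ be uniform on the cube or on the sphere. If every limit law of $(\langle\sigma_1\rangle,\langle\sigma_2\rangle)$ is a product measure, then $\operatorname{Var}_\nu R_{1,2}\to0$. On the sphere, the converse also holds.*

Hypothesis (H2) holds in the interior of the satisfiable phase of both classical models.

**Proposition 1.4** *Under (H1), hypothesis (H2) holds in each of the following cases.*

1. *$P_N$ is uniform on the sphere and $\beta<\infty$.*
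2. *$P_N$ is uniform on the sphere, $\beta=\infty$, and for some $\kappa'>\kappa$ the system $\{S_k\ge\kappa';\ k\le M\}$ has a solution with probability tending to 1.*
3. *$P_N$ is uniform on the cube, $\beta=\infty$, and for some $\alpha'>\alpha$ the system $\{S_k\ge\kappa;\ k\le\alpha'N\}$ has a solution in the cube with probability tending to 1.*

Let us describe the proofs, which use no formula for the free energy. The sum of half of the patterns gives a direction on which all the replicas have the same projection, positive except in degenerate cases. Among the other patterns, those with a large component in this direction are almost always satisfied, and they act as a small perturbation which is already present in the model. Exchangeability of the patterns then yields Ghirlanda–Guerra identities in which the overlap law may depend on the sampled configuration. To remove this dependence, we show that two coexisting families of configurations must lose mass at the same rate when a pattern is added, and that these rates determine the overlap law. For Theorem 1.2, we use instead patterns that penalize a ball around one replica, together with the duplication scheme of [15].

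Notice that subsequences cannot be avoided when $P_N$ is arbitrary. Even for the uniform priors, we do not identify $\Lambda$, prove that it is a point mass, or decide when replica symmetry is broken. We also leave open the case $\beta=\infty$ without (H2).

Section 2 recalls some facts on cascades and sets up a cavity identity. Section 3 studies the distinguished direction. Section 4 derives the overlap identities, and Section 5 solves the inverse problem mentioned above. The two theorems are proved in Sections 6 and 7, and the remaining statements in Section 8. The letters $c,C$ denote positive constants whose values may vary.

## 2 Preliminary results

We normalize $u(+\infty)=0$, so that $U\le1$, and set $\theta=U(-\infty)\in[0,1)$. The standard Gaussian law is $\gamma$, its distribution function is $\Phi$, and $z$ has law $\gamma$ unless otherwise stated.

An *overlap array* is a random positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. It satisfies the Ghirlanda–Guerra identities with law $\zeta$ if

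$$n\,\mathbf E[F\varphi(R_{1,n+1})]=\mathbf E[F]\,\zeta(\varphi)+\sum_{l=2}^n\mathbf E[F\varphi(R_{1,l})]\tag{1}$$

for all $n\ge1$, all bounded measurable functions $F$ of $(R_{l,l'})_{l,l'\le n}$ and all continuous $\varphi$. The following facts can be found in [16, Chapter 2].

**Proposition 2.1**

1. *If (1) holds, then $\zeta$ is supported in $[0,1]$, and the array is ultrametric and has a law $\mathrm{RPC}(\zeta)$ determined by $\zeta$. This law exists for every $\zeta$ on $[0,1]$ and is continuous in $\zeta$. For finitely supported $\zeta$, it is generated by a Ruelle cascade.*
2. *Let $\zeta$ have finite support in $[0,v]$. On its cascade, let $z$ be a centered Gaussian field with covariance $R_{1,2}$, completed to variance $v$ by an independent noise for each replica, which is integrated in the bracket. If $F_v$ is continuous, bounded above and of at most quadratic growth, then $\mathbf E\log\langle e^{F_v(y+z)}\rangle=F_0(y)$. Here, whenever $\zeta([0,\cdot\,])=d$ on $[s,s')$,*
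$$F_s(y)=d^{-1}\log\int e^{dF_{s'}(y+\sqrt{s'-s}\,\xi)}\gamma(d\xi),\tag{2}$$
*with the ordinary average of $F_{s'}$ when $d=0$.*

We say that a function $\psi$ has *order* $\lambda>0$ if $|\psi(y)|\le C(1+|y|)^Ce^{-y_+^2/(2\lambda)}$ on $\mathbb R$. Then $|\psi|^k$ has order $\lambda/k$.

**Lemma 2.2** *If $\psi$ has order $\lambda$ and $v\in[0,1]$, then $y\mapsto\mathbf E\psi(y+\sqrt v z)$ has order $\lambda+v$, with constants depending only on those of $\psi$.*

**Proof:** Set $Y=y+\sqrt vz$ and $t=y_+/(\lambda+v)$. We have $Y_+^2/(2\lambda)\ge tY-\lambda t^2/2$, and
$$\mathbf E[(1+|Y|)^Ce^{-tY}]=e^{-ty+vt^2/2}\,\mathbf E(1+|Y-vt|)^C.$$
Since $|y-vt|\le|y|$, the claim follows. □

From now on, and until Section 8, we assume either (H1)–(H2) or (H3). Set $K=\lfloor M/2\rfloor$, let $e$ be the unit vector in the direction of $\sum_{k\le K}g_k$, and put $h_k=e\cdot g_k$ for $k>K$. The *type* of a configuration is $\tau(\sigma)=(a(\sigma),\pi(\sigma))$, where

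$$a(\sigma)=N^{-1/2}e\cdot\sigma,\qquad\pi(\sigma)=\frac1{M-K}\sum_{K<k\le M}\delta_{(h_k,S_k(\sigma))}.$$

The word *array* will now refer to the overlaps together with the types $\tau_l=(a_l,\pi_l)$ of the replicas. We also consider the system without its last pattern, with the same $K$ and $e$, and with $\pi$ averaged over $K<k<M$.

The squared operator norm of the pattern matrix is $O(N)$, in mean and with probability tending to 1. Hence $\int(h^2+s^2)\,d\pi(\sigma)\le C$ for all $\sigma$ with probability tending to 1, and the arrays are tight. We fix a subsequence along which the arrays of both systems converge in law. In both limits, almost surely,

$$\text{the first marginal of }\pi_l\text{ is }\gamma,\qquad\int s\,\pi_l(dh,ds)=\sqrt{2/\alpha}\;a_l.\tag{3}$$

The first assertion is the law of large numbers. For the second, notice that $a(\sigma)=\sum_{k\le K}S_k(\sigma)/|\sum_{k\le K}g_k|$, and that $K/|\sum_{k\le K}g_k|\to\sqrt{\alpha/2}$ in probability. Under $\nu$ the variables $S_k(\sigma)$ are exchangeable with bounded second moment. Their averages over $k\le K$ and over $k>K$ therefore differ by $O(M^{-1/2})$ in $L^2$.

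Hypothesis (H2) passes to the smaller system, whose averages are denoted by $\langle\cdot\rangle_-$. Indeed $Z_{N,M-1}\ge Z_{N,M}$, and since $\langle U(S_M)\rangle_-\le1$, Slepian's inequality gives
$$\nu(R_{1,2}>1-\delta)\ge\Phi(-\kappa)^2\,\mathbf E\big[\mathbf 1_{\{Z_{N,M-1}>0\}}\langle\mathbf 1_{\{R_{1,2}>1-\delta\}}\rangle_-\big].$$

We apply the Dovbysh–Sudakov theorem [16, Chapter 1] to the positive semidefinite array $R_{l,l'}-a_la_{l'}$. To retain the types, we first raise its diagonal to $1+\iota(\tau_l)$, where $\iota$ is a Borel injection into $[0,1]$. Each limit array is then obtained by sampling points $\omega_l=(a_l,x_l,\pi_l)$ independently from a random probability measure. Here $x_l$ belongs to a separable Hilbert space, and

$$R_{l,l'}=R(\omega_l,\omega_{l'})=a_la_{l'}+x_l\cdot x_{l'}\qquad(l\ne l').$$

Call these measures $G^+$ for the full system and $G^-$ for the smaller one. An almost sure upper bound on $R_{1,2}$ extends by continuity to the diagonal of the support. Thus $a^2+|x|^2\le1$, and $a^2+|x|^2\le1-\delta$ under (H2).

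A new pattern is described in the limit by $h\sim\gamma$, an isonormal process $g$, and an independent $\xi\sim\gamma$ for each replica, through

$$S=ah+g(x)+(1-a^2-|x|^2)^{1/2}\xi.$$

Brackets will include the integration in $\xi$, and $\langle U\rangle$ means $\langle U(S)\rangle$. Let $G^h$ be the probability measure proportional to $\mathbf E_\xi U(S)\,G^-(d\omega)$. The density is positive, so $G^h$ is equivalent to $G^-$. Under (H3), $\log\langle U\rangle$ is bounded. Under (H1)–(H2), Jensen's inequality gives

$$0\le-\log\langle U\rangle\le C\big(1+h^2+\langle g(x)^2\rangle\big).\tag{4}$$

**Proposition 2.3** *Let $F$ be a bounded measurable function of the array of $n$ replicas, and let $v$ be bounded and measurable on $\mathbb R^3$. Then*

$$\mathbf E\Big\langle F\int v(a_1,h,s)\,\pi_1(dh,ds)\Big\rangle_{G^+}=\mathbf E\,\frac{\big\langle F\,v(a_1,h,S^1)\prod_{l\le n}U(S^l)\big\rangle_{G^-}}{\langle U\rangle_{G^-}^n}.\tag{5}$$

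*Furthermore, for almost every fixed $h$, the arrays of $G^h$ and $G^+$ have the same law.*

**Proof:** It suffices to treat bounded Lipschitz $F$ and bounded continuous $v=v(h,s)$. By symmetry among the patterns $k>K$, the left side is the limit of $\nu(Fv(h_M,S_M(\sigma^1)))$. Removing the last pattern changes the types by $O(1/M)$. Up to $o(1)$, this quantity is therefore $\mathbf E[X_NY_N^{-n};Y_N>0]$, where

$$X_N=\Big\langle Fv(h_M,S_M(\sigma^1))\prod_{l\le n}U(S_M(\sigma^l))\Big\rangle_-,\qquad Y_N=\langle U(S_M)\rangle_-.$$

For fixed $e$ and fixed configurations, $(h_M,S_M(\sigma^1),S_M(\sigma^2),\dots)$ is Gaussian with unit variances and covariances $a_l$ and $R_{l,l'}$. Since $U$ is continuous almost everywhere, each joint moment of $(X_N,Y_N)$ is the expectation of a bounded continuous function of a finite array. Hence $(X_N,Y_N)$ converges in law to the corresponding pair for $G^-$. The limit of $Y_N$ is positive and $|X_N|\le CY_N^n$, which proves (5).

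Equation (5) is an equality between two laws for the triple (array, $h$, $s$). On the left, $h$ is independent of the array by (3). This gives the last assertion. □

The values of $h$ in this last assertion will be called *good*. As an equality of laws, (5) extends to nonnegative or integrable functions of the infinite array and of $(h,s)$. For instance, the mass $G(A)$ of a Borel set $A$ of types is such a function, by the law of large numbers. On the right side it is evaluated at $G^h$.

## 3 A distinguished direction

Call *invariant* any finite intersection of events of the form $\{G(A)>0\}$ or $\{G(A)=0\}$. Such an event holds for $G^h$ if and only if it holds for $G^-$. Write $G_A=G(\cdot\,|A)$.

The second part of the next lemma is a stationarity argument of the kind used in [1, 2, 3].

**Lemma 3.1** *Let $E$ be an invariant event of positive probability on which $G(A)>0$ and $G(A')>0$.*

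1. *Conditionally on $E$, the pair $(G^+_A,G^-_A)$ satisfies (5).*
2. *For fixed $h$, set $f_A(h)=\mathbf E[\log\langle U\rangle_{G^-_A}\,|\,E]$. Then $f_A(h)-f_{A'}(h)$ takes the same value at all good $h$.*

**Proof:** Tilting commutes with conditioning on $A$. The first claim thus follows by applying (5) to $F\,\mathbf 1_E\,G(A)^{-n}\prod_{l\le n}\mathbf 1_A(\tau_l)$.

For the second, set $X(G)=\log(G(A)/G(A'))$. On $E$,
$$X(G^h)=X(G^-)+\log\langle U\rangle_{G^-_A}-\log\langle U\rangle_{G^-_{A'}}.$$
For good $h$ and $h'$, the variables $X(G^h)$ and $X(G^{h'})$ have the same law given $E$, and their difference is integrable. Truncating both at $\pm T$ and letting $T\to\infty$ shows that this difference has mean zero. □

A random measure $G$ will be called *admissible* if (3) holds, if (5) holds with $G^+=G^-=G$, and if $a$ is $G$-almost everywhere equal to a constant in $(0,1)$. This constant may be random. By Lemma 3.1, if $G$ is admissible, then so is $G_A$ conditionally on $E$.

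**Proposition 3.2** *Let $E_0=\{G(0<a<1)=1\}$. Outside $E_0$, we have $R_{1,2}=1$ almost surely. If $E_0$ has positive probability, then $G^+$ is admissible conditionally on $E_0$. Under (H1)–(H2), $E_0$ has probability 1 and $q_0\le a^2\le1-\delta$.*

**Proof:** *Step 1: the sign of $a$.* Let $A=\{a\le t\}$, and suppose that $E=\{G(A)>0\}$ has positive probability. We condition on $E$ and apply (5) to the restricted pair, with $F=1$ and $v=s$. The covariance of $S$ and $U(S)$ under the bracket is nonnegative, $\langle U\rangle\le1$, and $\mathbf E\langle S\rangle=0$. With (3), this gives

$$\sqrt{2/\alpha}\;\mathbf E\langle a\rangle_{G_A^+}=\mathbf E\frac{\langle SU(S)\rangle_{G^-_A}}{\langle U\rangle_{G^-_A}}\ge\mathbf E\langle(S^1-S^2)U(S^1)\rangle_{G^-_A}=\mathbf E[zU(z)]\;\mathbf E\langle1-R_{1,2}\rangle_{G^-_A}.$$

Here $\mathbf E[zU(z)]>0$, and the left side is at most $\sqrt{2/\alpha}\,t$. Under (H1)–(H2), we have $\mathbf E[zU(z)]=(1-\theta)e^{-\kappa^2/2}/\sqrt{2\pi}$, so that $t\ge\sqrt{q_0}$. Thus $a\ge\sqrt{q_0}$ almost surely.

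Under (H3), take $t=0$. We find that $a\ge0$ almost surely, and that two replicas in $\{a=0\}$ have overlap 1. Moreover, the sets $\{a=0\}$ and $\{a>0\}$ cannot both be charged. Otherwise $f_{\{a=0\}}$ would be constant while $f_{\{a>0\}}(h)\to u(\pm\infty)$ as $h\to\pm\infty$, contradicting Lemma 3.1.

We may therefore condition on $\{G(a>0)=1\}$. Then $\langle U\rangle\uparrow1$ as $h\to\infty$, so $G^h\to G^-$ in total variation. Consequently the arrays of $G^+$ and $G^-$ have the same law. Also $f_A(h)\to0$ for every $A$, and Lemma 3.1 becomes

$$f_A(h)=f_{A'}(h)\quad\text{for all good }h.\tag{6}$$

It remains to show that, for $0<s<t<1$, the sets $A=\{a\le s\}$ and $A'=\{a\ge t\}$ cannot both be charged with positive probability. Then $a$ will be constant, and the value $a=1$ gives $R_{1,2}=1$. Suppose that both are charged.

*Step 2: hard constraints.* For $h>0$,
$$-f_A(h)\ge\mathbf E[\langle1-U\rangle_{G_A}\,|\,E]\ge\Phi\Big(-\frac{sh+|\kappa|}{\sqrt{1-s^2}}\Big).$$
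The function $y\mapsto\log\Phi(y/\sqrt\lambda)$ has order $\lambda$, uniformly in $\lambda\in[\delta,1]$. Jensen's inequality and Lemma 2.2, with $\lambda=1-a^2-|x|^2$ and $v=|x|^2$, give
$$-f_{A'}(h)\le C(1+h)^C\exp\Big(-\frac{(th-\kappa)_+^2}{2(1-t^2)}\Big).$$
For large $h$, these two bounds contradict (6).

*Step 3: bounded $u$.* Set $w=-u$, a bounded function decreasing to 0. Fix $t'\in(s,t)$, and for $h>0$ put
$$w_h=(w-w(t'h))_+,\qquad Y_a=ah+\sqrt{1-a^2}\,z,\qquad\eta=\inf_{0\le a\le s}\mathbf Ew_h(Y_a).$$
Let $0\le a\le s$, $a'\ge t$ and $y\le t'h$, and set $y_0=\min(0,(y-sh)/\sqrt{1-s^2})$. Then $\mathbf P(Y_a\le y)\ge\Phi(y_0)$, whereas
$$\mathbf P(Y_{a'}\le y)\le\Phi(y_0-(t-t')h)\le e^{-ch^2}\Phi(y_0).$$
Integrating over the level sets of $w_h$ gives $\mathbf Ew_h(Y_{a'})\le e^{-ch^2}\eta$. By Jensen's inequality,
$$-f_{A'}(h)\le w(t'h)+e^{-ch^2}\eta.$$
On the other hand, for $0\le a\le s$,
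$$\mathbf Ee^{w(t'h)-w(Y_a)}\le1-c\,\mathbf Ew_h(Y_a)+Cw(t'h)\mathbf P(Y_a>t'h).$$
Another application of Jensen's inequality yields
$$-f_A(h)\ge w(t'h)+c\eta-Ce^{-ch^2}w(t'h).$$
Thus (6) forces $\eta\le Ce^{-ch^2}w(t'h)$ for almost every large $h$. Since $\eta\ge\frac12(w(sh)-w(t'h))$, we get
$$w(sh)\le(1+Ce^{-ch^2})\,w(t'h).$$
Iterating along the sequence $h(t'/s)^k$, $k\ge0$, gives $w(sh)\le Cw(+\infty)=0$. Hence $w$ vanishes near $+\infty$, and $\eta=0$ for almost every large $h$. But then $w_h=w$, which is positive on a half-line, so $\eta>0$. This is a contradiction. □

For an admissible measure, we shall use the notation

$$b=\sqrt{1-a^2},\qquad r_{l,l'}=\frac{R_{l,l'}-a^2}{b^2},\qquad z^l=\frac{S^l-ah}{b}.$$

Then $(r_{l,l'})$ is an overlap array. Given the replicas, the $z^l$ are standard Gaussian variables with covariances $r_{l,l'}$, independent of $h$. Under (H2), $r_{l,l'}\le1-\delta$ for $l\neq l'$.

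## 4 An asymptotic expansion

In Sections 4 to 6 we assume (H1)–(H2). We first expand (5) for large $h$, where the new constraint is almost void.

**Proposition 4.1** *Let $\varphi$ be continuous on $[-1,1]$. There exist Borel functions $\Gamma_j^\varphi$ of the type, $j\geq 1$, such that the following holds for every admissible $G$ with $a^2\ge q_0$ and $R_{1,2}\le1-\delta$. Let $\mu_\tau$ be the conditional law of $r_{1,2}$ given $\tau_1=\tau$, under $\mathbf E\langle\cdot\rangle$. Then $\Gamma_j^\varphi(\tau_1)\to\mu_{\tau_1}(\varphi)$ in $L^1$, and*

$$n\,\mathbf E\langle F\varphi(r_{1,n+1})\rangle=\mathbf E\langle F\mu_{\tau_1}(\varphi)\rangle+\sum_{l=2}^n\mathbf E\langle F\varphi(r_{1,l})\rangle\tag{7}$$

*for every bounded measurable function $F$ of the array of $n$ replicas.*

It will be important that the functions $\Gamma_j^\varphi$ do not depend on the law of $G$.

**Proof:** Extend $\varphi$ by constants outside $[-1,1]$, and assume $|F|\le1$. Fix $G$ and $h$ such that $L=(ah-\kappa)/b\ge1$. Then $U(S^l)=1-w_l$, where $w_l=(1-\theta)\mathbf 1_{\{z^l<-L\}}$. Set
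$$\bar w=\langle w_1\rangle,\qquad W(L)=(1-\theta)\Phi(-L),\qquad\psi_L(z)=\varphi(-z/L)\mathbf 1_{\{z\ge-L\}}.$$
Notice that $\psi_L(z^1)U(S^1)=\psi_L(z^1)$. We claim that

$$\left|\frac{\langle F\psi_L(z^1)\prod_{l\le n}U(S^l)\rangle}{(1-\bar w)^n}-\Big\langle F\psi_L(z^1)\Big(1-\sum_{l=2}^nw_l+nw_{n+1}\Big)\Big\rangle\right|\le C\bar w^2.\tag{8}$$

If $\bar w\le1/2$, this is a Taylor expansion, since $\langle w_lw_{l'}\rangle=\bar w^2$ for $l\ne l'$. If $\bar w>1/2$, it holds because both terms are bounded, the first one by $\|\varphi\|_\infty$. In particular, (8) needs no lower bound on $U$.

Let $\mathbf E_g$ integrate the process $g$. Since $z^1+z^2$ has variance at most $2(2-\delta)$,
$$\mathbf E_g\bar w^2\le\big\langle\mathbf P(z^1+z^2<-2L)\big\rangle\le e^{-L^2/(2-\delta)}=o(W(L)).$$
Next, conditionally on $z^l<-L$, we have $z^l/L\to-1$ and $z^1/L\to-r_{1,l}$ in probability, uniformly in $r_{1,l}\in[-1,1-\delta]$. The Gaussian mean of $\psi_L(z^1)w_l$ is therefore $W(L)(\varphi(r_{1,l})+o(1))$. Setting $\Delta_n=n\varphi(r_{1,n+1})-\sum_{l=2}^n\varphi(r_{1,l})$, we obtain

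$$\mathbf E_g\frac{\langle F\psi_L(z^1)\prod_{l\le n}U(S^l)\rangle}{\langle U\rangle^n}=\langle F\rangle\,\gamma(\psi_L)+W(L)\big(\langle F\Delta_n\rangle+o(1)\big)\tag{9}$$

as $L\to\infty$, uniformly in $G$ and $F$.

Regard now $L$ as a function of $(a,h)$, and let $p_j(a)=\gamma\{h;\ j\le L\le j+1\}$. Define
$$v_j(a,h,s)=\frac{\mathbf 1_{\{j\le L\le j+1\}}}{p_j(a)W(L)}\,\psi_L\Big(\frac{s-ah}b\Big),\qquad\Gamma^\varphi_j(a,\pi)=\int v_j(a,\cdot)\,d(\pi-\gamma_a),$$
where $\gamma_a$ is the law of a standard Gaussian pair with correlation $a$. Each $v_j$ is bounded for $\sqrt{q_0}\le a\le\sqrt{1-\delta}$. By (5) and (9),

$$\sup_{|F|\le1}\big|\mathbf E\langle F\,\Gamma_j^\varphi(\tau_1)\rangle-\mathbf E\langle F\Delta_n\rangle\big|\longrightarrow0\qquad(j\to\infty).\tag{10}$$

For $n=1$ and $F$ ranging over functions of $\tau_1$, this is the announced convergence in $L^1$. Inserting it in (10) for general $n$ gives (7). □

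## 5 An inverse problem

For a probability measure $\mu$ on $[0,1-\delta]$, set
$$V_\mu(L)=\mathbf E\log\big\langle1-(1-\theta)\mathbf 1_{\{L+z<0\}}\big\rangle,$$
where the overlaps have law $\mathrm{RPC}(\mu)$, and $z$ is the Gaussian field of variance 1 with these covariances. This quantity is continuous in $\mu$. Indeed, the moments of the bracket are continuous, and (4) gives uniform integrability of its logarithm.

**Proposition 5.1** *If $V_\mu(L)=V_{\mu'}(L)$ for almost every $L$, then $\mu=\mu'$.*

The proof relies on the following estimate. Let $K_L(r)$ be the probability that two standard Gaussian variables with correlation $r$ are both smaller than $-L$.

**Lemma 5.2** *Let $0<t\le1-\delta$. Suppose that the distribution functions of $\mu$ and $\mu'$ agree on $[t,1]$, and that $m=\mu([0,t])>0$. There exist $c,C>0$, depending only on $\delta,\theta,t,m$, such that for $L\ge0$,*
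$$\Big|V_\mu(L)-V_{\mu'}(L)+\frac{(1-\theta)^2}2\int K_L\,d(\mu-\mu')\Big|\le C\exp\Big(-\Big(\frac1{1+t}+c\Big)L^2\Big).$$

**Proof:** By rounding upwards to a fine grid containing $t$ and $1-\delta$, we may assume that both measures have finite support. Integrating first a part $\delta$ of the noise, we compute $V_\mu$ by (2), starting from
$$F_{1-\delta}(y)=\log\big(1-(1-\theta)\Phi(-y/\sqrt\delta)\big).$$
The function $F=F_t$ is the same for $\mu$ and $\mu'$. Set $\rho=1-t\ge\delta$ and $p(y)=(1-\theta)\Phi(-y/\sqrt\rho)$. The operation (2) is nondecreasing in $d\in[0,1]$, so that
$$\mathbf EF_{1-\delta}(y+\sqrt{\rho-\delta}\,z)\le F(y)\le\log(1-p(y))\le-p(y).$$
The function $F_{1-\delta}(y)+(1-\theta)\Phi(-y/\sqrt\delta)$ has order $\delta/2$. By Lemma 2.2, $F+p$ has order $\rho-\delta/2$. Put $w=1-e^{mF}$, so that $0\le w\le|F|$ and $|w+mF|\le F^2$. Since $\rho/2\le\rho-\delta/2$, we conclude that

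$$p,\ F,\ w\ \text{ have order }\rho,\qquad w-mp\ \text{ has order }\rho-\delta/2.\tag{11}$$

Multiplying the recursion on $[0,t]$ by $m$ replaces each exponent $d$ by $d/m$. Hence
$$mV_\mu(L)=\mathbf E\log(1-\bar w),\qquad\bar w=\langle w(L+z)\rangle,$$
where the bracket now refers to the cascade of $\mu(\cdot\,|[0,t])$, and the field $z$ has variance $t$. We expand the logarithm.

The term $\mathbf E\bar w$ is the same for $\mu$ and $\mu'$. By Jensen's inequality, the remainder after two terms satisfies
$$\mathbf E\sum_{k\ge3}\frac{\bar w^k}k\le\mathbf E\big[w^2\,|\log(1-w)|\big](L+z)\le\mathbf E|F(L+z)|^3.$$
As a function of $L$, this has order $\rho/3+t<(1+t)/2$.

Finally, $\mathbf E\bar w^2=\mathbf E\langle w(L+z^1)w(L+z^2)\rangle$. By (11) and Lemma 2.2, the means of $w^2$ and $p^2$ at $L+z$ have order $(1+t)/2$, and that of $(w-mp)^2$ has order $(1+t)/2-\delta/4$. By Schwarz's inequality, replacing $w$ by $mp$ in $\mathbf E\bar w^2$ thus produces an error of order strictly less than $(1+t)/2$. After this replacement, the term equals
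$$m(1-\theta)^2\int_{[0,t]}K_L\,d\mu.$$
Subtracting the same expansion for $\mu'$, which agrees with $\mu$ on $(t,1]$, ends the proof. □

**Proof of Proposition 5.1:** Let $D(r)=\mu([0,r])-\mu'([0,r])$, suppose that $D\not\equiv0$, and set $t=\sup\{r;\ D(r)\ne0\}$. By right continuity, $t>0$ and $D=0$ on $[t,1]$. Also $\mu([0,t])>0$, since otherwise $D\equiv0$. Recall that
$$K_L'(r)=\frac{e^{-L^2/(1+r)}}{2\pi\sqrt{1-r^2}}.$$
Lemma 5.2 and an integration by parts give, with $\lambda_0=1/(1+t)$,
$$\int_0^t\frac{D(r)}{\sqrt{1-r^2}}\,e^{-y/(1+r)}\,dr=O\big(e^{-(\lambda_0+c)y}\big)\qquad(y=L^2\to\infty).$$
By continuity of the left side, this bound holds without an exceptional set.

Write the integral as $\int_{\lambda_0}^1\psi(\lambda)e^{-\lambda y}d\lambda$ with $\psi$ bounded, and decrease $c$ so that $\lambda_0+c<1$. The function
$$J(y)=\int_{\lambda_0}^{\lambda_0+c}\psi(\lambda)\,e^{(\lambda_0+c-\lambda)y}\,d\lambda$$
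is entire and of exponential type. It is bounded on the positive real axis and on the closed left half-plane. The Phragmén–Lindelöf principle, applied in the two remaining quadrants, shows that $J$ is bounded. It is thus constant, and equal to its limit 0 at $-\infty$.

Therefore $\psi=0$ almost everywhere on $[\lambda_0,\lambda_0+c]$. By right continuity, $D$ vanishes on a left neighborhood of $t$, which contradicts the definition of $t$. □

## 6 Proof of Theorem 1.1

Any subsequence along which the overlaps converge can be refined as in Section 2. By Proposition 3.2, $G=G^+$ is admissible and Proposition 4.1 applies to it. Let $\mu_\tau$ be the corresponding kernel.

*Step 1: restrictions have the same kernel.* Let $E$ be an invariant event of positive probability on which $G(A)>0$. Proposition 4.1 also applies to $G_A$ conditionally on $E$. The law of $\tau_1$ for this measure is absolutely continuous with respect to its law for $G$, so $\Gamma_j^\varphi(\tau_1)$ still converges in probability to $\mu_{\tau_1}(\varphi)$. Hence $G_A$ satisfies (7) conditionally on $E$, with the same kernel $\mu_\tau$.

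*Step 2: the kernel does not depend on the replica.* Let $((a,\mu),(a',\mu'))$ be a point in the support of the law of $((a_1,\mu_{\tau_1}),(a_2,\mu_{\tau_2}))$. We know that $a=a'$, and we claim that $\mu=\mu'$.

Let $A_j$ be the set of types $\tau$ whose pair $(a(\tau),\mu_\tau)$ lies within $1/j$ of $(a,\mu)$, for a metric of weak convergence. Define $A_j'$ in the same way with $\mu'$. The invariant event $E_j=\{G(A_j)>0,\ G(A_j')>0\}$ has positive probability.

Conditionally on $E_j$, consider the array $(r_{l,l'})$ of $G_{A_j}$. By Step 1, each of its limit points as $j\to\infty$ satisfies (1) with law $\mu$. By Proposition 2.1, $\mu$ is supported in $[0,1-\delta]$ and the array converges to $\mathrm{RPC}(\mu)$. For fixed $h$, the moments of $\langle U\rangle_{G_{A_j}}$ then converge, and (4) gives
$$f_{A_j}(h)\longrightarrow V_\mu\Big(\frac{ah-\kappa}{\sqrt{1-a^2}}\Big).$$
The same holds for $A'_j$ and $\mu'$. By (6), and since $a>0$, we get $V_\mu=V_{\mu'}$ almost everywhere. Proposition 5.1 proves the claim.

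*Step 3: conclusion.* By Step 2, all the replicas share almost surely the same value $(a,\mu)$ of $(a_l,\mu_{\tau_l})$. In (7), we may multiply $F$ by any bounded function of this value. Conditionally on $(a,\mu)$, the array $(r_{l,l'})$ thus satisfies (1) with law $\mu$, and in particular $r_{1,2}\ge0$.

It follows that $R_{l,l'}=a^2+(1-a^2)r_{l,l'}$ satisfies (1) conditionally on $(a,\mu)$, with a law $\zeta$ supported in $[a^2,1-\delta]\subset[q_0,1-\delta]$. Its conditional law is $\mathrm{RPC}(\zeta)$. □

## 7 Proof of Theorem 1.2

We now assume (H3), so that $\theta>0$. By Proposition 3.2, it suffices to prove that an admissible measure $G$ is ultrametric.

**Lemma 7.1** *Let $t<1$ not be an atom of the law of $R_{1,2}$. Set $B=\{\omega;\ R(\omega_1,\omega)>t\}$ and $Y=1-(1-\theta)G(B)$. For every bounded $F\ge0$ depending on the array of $n$ replicas,*

$$\mathbf E\big\langle F\,Y^{-n}\,\theta^{1+\sum_{l=2}^n\mathbf 1_B(\omega_l)}\big\rangle\le\mathbf E\langle F\rangle.\tag{12}$$

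**Proof:** Let $I_L(a)$ be the square of side 2 centered at $\big(L(t-a^2)/a,\ L(t-1)\big)$. Apply (5) with $v=\mathbf 1_{I_L(a)}(h,s)/\gamma_a(I_L(a))$, where $\gamma_a$ is again the law of a standard Gaussian pair with correlation $a$. This gives

$$\mathbf E\langle F\,\Gamma_L(\tau_1)\rangle=\mathbf E\langle FD_{L,n}\rangle,\qquad\Gamma_L(a,\pi)=\frac{\pi(I_L(a))}{\gamma_a(I_L(a))}.\tag{13}$$

Here $D_{L,n}$ is the Gaussian expectation of $\langle U\rangle^{-n}\prod_{l\le n}U(S^l)$ conditionally on $(h,S^1)\in I_L(a)$, for fixed $G,\omega_1,\dots,\omega_n$.

For any other replica $l$, the variable $S^l$ is the sum of $ah+r_{1,l}(S^1-ah)$ and of a centered Gaussian variable, which is independent of $(h,S^1)$ and has variance at most 1. On $I_L(a)$, the first term is within 3 of $L(t-R_{1,l})$. As $L\to\infty$, it follows that, in conditional probability,
$$U(S^1)\to\theta,\qquad U(S^l)\to\theta^{\mathbf 1_B(\omega_l)},\qquad\langle U\rangle\to Y.$$
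Thus $D_{L,n}$ converges boundedly to the weight in (12).

For $n=1$, (13) says that $\Gamma_L(\tau_1)$ is the conditional expectation of $D_{L,1}$ given $\tau_1$. It therefore converges in $L^1$ to the conditional expectation of $\theta/Y$, which is at most 1. Letting $L\to\infty$ in (13) gives (12). □

We now deduce the duplication property introduced in [15]. Let $\mathcal O_n$ be the support of the law of $(R_{l,l'})_{l,l'\le n}$.

**Lemma 7.2** *Let $n\ge2$ and $Q\in\mathcal O_n$, and suppose that $q=\max_{2\le l\le n}Q_{1,l}<1$. Then $Q$ has an extension in $\mathcal O_{n+1}$ such that $Q_{l,n+1}=Q_{1,l}$ for $2\le l\le n$, and $Q_{1,n+1}\le q$.*

**Proof:** Take $\varepsilon>0$ with $q+2\varepsilon<1$, and choose $t\in(q+\varepsilon,q+2\varepsilon)$ as in Lemma 7.1. Let $F$ be the indicator that $|R_{l,l'}-Q_{l,l'}|<\varepsilon$ for all $l,l'\le n$, and set
$$\mathcal C=\{\omega;\ |R(\omega,\omega_l)-Q_{1,l}|<\varepsilon\text{ for }2\le l\le n\},\qquad W=G(\mathcal C).$$
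The set $\mathcal C$ does not depend on $\omega_1$, and $F\le\mathbf 1_{\mathcal C}(\omega_1)$. Hence $W>0$ almost surely on $\{F=1\}$, and
$$0<\mathbf E\langle F/W\rangle\le1.$$

Suppose that $G(\mathcal C\setminus B)=0$ almost surely on $\{F=1\}$. Apply (12) with $n+k$ replicas to $F\prod_{j\le k}\mathbf 1_{\{\omega_{n+j}\notin\mathcal C\}}$. Since $\omega_2,\dots,\omega_n\notin B$ when $F=1$, we get
$$\mathbf E\big\langle F\,\theta Y^{-n}(1-\theta W/Y)^k\big\rangle\le\mathbf E\big\langle F(1-W)^k\big\rangle.$$
Summing over $k\ge0$ gives $\mathbf E\langle FY^{1-n}/W\rangle\le\mathbf E\langle F/W\rangle$. This is impossible, because $Y\le1-(1-\theta)W<1$ on $\{F=1\}$.

So the event $\{F=1,\ \omega_{n+1}\in\mathcal C\setminus B\}$ has positive probability. We conclude by letting $\varepsilon\to0$ and using compactness. □

The end of the argument is that of [15]. Suppose that some $Q\in\mathcal O_3$ satisfies $Q_{1,2}<Q_{1,3}\le Q_{2,3}=q$. Then $q<1$, since $Q$ is a Gram matrix of unit vectors.

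Repeated use of Lemma 7.2 and of exchangeability produces three groups of $k$ unit vectors. The scalar products between groups $i$ and $j$ all equal $Q_{i,j}$, and those between distinct members of one group are at most $q$. The barycenters $y_i$ of the groups satisfy $|y_i|^2\le q+2/k$ and $y_2\cdot y_3=q$. Hence
$$0<Q_{1,3}-Q_{1,2}=y_1\cdot(y_3-y_2)\le2/\sqrt k,$$
which fails for large $k$. Every limit array is thus ultrametric, and Theorem 1.2 follows. □

## 8 Proof of Corollary 1.3 and Proposition 1.4

**Proof of Corollary 1.3:** We have $Q_N=\langle R_{1,2}\rangle$ and $\mathbf EQ_N^2=\nu(R_{1,2}R_{3,4})$, so we may argue on the limit arrays.

Assume (H1)–(H2). Under $\mathrm{RPC}(\zeta)$, two applications of (1) give Guerra's identity [11],
$$\mathbf E[R_{1,2}R_{3,4}]=\tfrac23(\mathbf ER_{1,2})^2+\tfrac13\mathbf ER_{1,2}^2.$$
Averaging over $\Lambda$ and using Jensen's inequality proves the variance bound.

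Assume (H3), and suppose that $\langle R_{1,2}\rangle$ equals a constant $q$ in the limit. If $q=1$ there is nothing to prove. Otherwise $G=G^+$ is admissible by Proposition 3.2. With $t$ and $B$ as in Lemma 7.1, let $G^{(j)}$ be the probability measure proportional to $\theta^{j\mathbf 1_B}G$, and let $y_j$ be the barycenter of $(a,x)$ under $G^{(j)}$. Each $|y_j|^2$ is a function of the array.

By (12), the law of the array formed by $\omega_1$ and by replicas from $G^{(1)}$ is at most $\theta^{-1}$ times the original law. Since $|y_0|^2=q$ almost surely, we get successively $|y_1|^2=q$ and $|y_2|^2=q$ almost surely.

If $0<G(B)<1$, the barycenters of $B$ and of its complement are different, as their scalar products with $(a_1,x_1)$ show. Then $y_0,y_1,y_2$ are three distinct collinear points of equal norm, which is impossible. So $G(B)\in\{0,1\}$ almost surely, for a dense set of levels $t<1$. This means that $R(\omega_1,\cdot)$ is $G$-almost everywhere constant. By symmetry, $R_{1,2}=\langle R_{1,2}\rangle=q$.

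For the second statement, all the moments of $\langle\sigma_1\rangle$ are bounded, because $\sigma$ is uniformly distributed under $\nu$. Symmetry among the sites gives
$$\operatorname{Var}Q_N=\operatorname{Cov}(\langle\sigma_1\rangle^2,\langle\sigma_2\rangle^2)+O(1/N),$$
and the first statement applies.

On the sphere, rotation invariance shows that every limit law of $(\langle\sigma_1\rangle,\langle\sigma_2\rangle)$ is that of $\sqrt Q\,(z_1,z_2)$. Here $Q$ is a limit in law of $Q_N$, and $z_1,z_2$ are standard Gaussian variables, independent of each other and of $Q$. If the overlap concentrates, then $Q$ is constant, which gives the converse. □

**Proof of Proposition 1.4:** Since $U\le1$, the Gibbs mass of a cap $\{\sigma;\ N^{-1}\sigma\cdot\sigma^1>1-\delta\}$ is at most its prior mass divided by $Z_{N,M}$. On the sphere, this prior mass is at most $(2\delta)^{(N-1)/2}$. It is then enough to show that $Z_{N,M}\ge e^{-CN}$ with probability tending to 1. In case 1, $Z_{N,M}\ge e^{-\beta M}$.

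In case 2, fix patterns such that $\max_k|g_k|^2\le2N$ and such that some unit vector $n_0$ satisfies $g_k\cdot n_0\ge\kappa'$ for all $k$. Let $y$ be a centered Gaussian vector of $n_0^\perp$ with covariance $I/N$. Šidák's inequality gives $\mathbf P(\max_k|g_k\cdot y|\le1)\ge c^M$, while $\mathbf P(|y|\le\varepsilon)\le(C\varepsilon)^{N-1}\le c^M/2$ for a small fixed $\varepsilon$.

Thus a proportion at least $c^M/2$ of the unit vectors $n\perp n_0$ satisfy $\max_k|g_k\cdot n|\le1/\varepsilon$. For these vectors,
$$g_k\cdot(n_0\cos t+n\sin t)\ge\kappa'\cos t-\varepsilon^{-1}\sin t\ge\kappa$$
for all $t\in[0,t_0]$, where $t_0>0$ does not depend on $N$. A cap of angle $t_0$ has mass at least $e^{-CN}$, which gives the required bound.

In case 3, let $\mathcal N$ be the number of solutions of the first $M$ constraints. The probability that $\lfloor\alpha'N\rfloor$ constraints are satisfiable is at most
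$$\mathbf P(\mathcal N\ge e^{cN})+e^{cN}\Phi(-\kappa)^{\lfloor\alpha'N\rfloor-M}.$$
For small $c$, it follows that $\mathcal N\ge e^{cN}$ with probability tending to 1. For small $\delta$, a cap contains at most $e^{cN/2}$ points of the cube, and (H2) follows. □
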